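# Optimal Regret of One Euclidean Projection per Episode in Adversarial Markov Decision Processes with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient descent over occupancy measures needs one Euclidean projection per episode, and it has been proposed as a route to $\sqrt T$ regret in adversarial constrained Markov Decision Processes (MDPs) with bandit feedback. We determine the best regret that this update can attain when the gradient estimator is any vector supported on the visited state-action pairs, with any bias, step size, and memory. Against an adaptive adversary, three exponents appear. Nonnegative estimators, which include importance weighting and implicit exploration, have optimal regret $\Theta((AT)^{2/3})$ with one state and $A$ actions. On the same problem, a signed estimator that is essentially the difference of the last two observed losses attains $\mathcal O(\sqrt{AT\ln A})$, without importance weights. On general MDPs the optimal regret is $\widetilde\Theta(T^{3/5})$. Every estimator suffers $\Omega(T^{3/5})$ on a known MDP with eight states and two actions, and one estimator attains $\widetilde{\mathcal O}(T^{3/5})$ on all MDPs, even with unknown transitions.

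## 1 Introduction

Occupancy measures turn an episodic MDP with changing losses into online linear optimization over a polytope. The simplest method for such a problem takes a gradient step and projects back (Zinkevich, 2003). Anonymous (n.d.) builds four algorithms for constrained MDPs on this update. The two bandit versions, `BAG-K` and `BAG-U`, feed it a biased gradient estimator and are claimed to have $\widetilde{\mathcal O}(\sqrt T)$ regret. Three features of that design motivate this paper:

1. **Euclidean/Bregman Geometry:** The usual bandit algorithms use an entropy or a barrier, which moves small probabilities by small amounts. A Euclidean projection has no such scaling.
2. **Sparse/Dense Estimators:** A bandit estimator vanishes outside the observed trajectory. This restriction is what defines the method, since a dense estimator could move the iterate anywhere and imitate any algorithm.
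3. **Nonnegative/Signed Estimators:** Importance-weighted losses are nonnegative, whereas estimators with a baseline can have either sign.

These features leave three gaps. **(G1)** The standard analysis gives only $T^{2/3}$ regret, and the argument for $\sqrt T$ in Anonymous (n.d.) has a sign error (Section 6). **(G2)** We know of no sparse estimator that improves on $T^{2/3}$. **(G3)** We know of no lower bound above $\sqrt T$ that covers all sparse estimators.

**Our Contributions:** We ask and answer the following question: **(CQ)** *"What is the smallest regret of one Euclidean projection per episode, over all estimators supported on the observed trajectory?"*

- On general MDPs the answer is $\widetilde\Theta(T^{3/5})$. The update can therefore beat $T^{2/3}$, but no estimator gives it a bound of the form $\mathrm{poly}(S,A,H)\sqrt T$.
- For nonnegative estimators the answer with one state is $\Theta((AT)^{2/3})$, tight in both $A$ and $T$.
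- With one state, a closed-form signed estimator makes projected gradient descent match the rate of Exp3. Signed estimators also attain $\widetilde{\mathcal O}(\sqrt T)$ on known MDPs in which no state is hard to reach.

Table 1: Regret of one Euclidean projection per episode. The notation $\widetilde{\mathcal O}$ hides logarithms and factors polynomial in the size of the MDP.

| Result | MDP | Estimator | Lower bound | Upper bound |
|---|---|---|---|---|
| Standard analysis | any | importance-weighted | – | $\widetilde{\mathcal O}(T^{2/3})$ |
| **Theorem 1** | one state | nonnegative | $\Omega((AT)^{2/3})$ | $\mathcal O((AT)^{2/3})$ |
| **Theorem 2** | one state | signed | $\Omega(\sqrt{AT})$ (Auer et al., 2002) | $\mathcal O(\sqrt{AT\ln A})$ |
| **Theorems 3, 4** | any | signed | $\Omega(T^{3/5})$ | $\widetilde{\mathcal O}(T^{3/5})$ |
| **Theorem 5** | some occupancy measure is $\ge\mu$ | signed | – | $\widetilde{\mathcal O}(\sqrt{T/\mu})$ |

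Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves both lower bounds and the one-state upper bounds. Section 5 proves the general upper bound. Section 6 discusses tightness and scope.

## 2 Related Works

We group earlier work into three parts and identify the ideas we borrow.

**Online Learning in MDPs and CMDPs:** Regret $\widetilde{\mathcal O}(\sqrt T)$ under bandit feedback is attained with entropic regularization (Auer et al., 2002; Zimin & Neu, 2013; Jin et al., 2020) and with the log-barrier (Lee et al., 2020). Our lower bounds thus concern the Euclidean update rather than the available information. Section 5 uses the log-barrier, implicit exploration (Kocák et al., 2014; Neu, 2015), and the confidence sets and upper occupancy bounds of Jin et al. (2020). Sinha & Vaze (2024) handle adversarial constraints by Euclidean gradient descent with full feedback. Constrained MDPs are treated by Zhu et al. (2025), by Yu et al. (2026), and by Anonymous (n.d.), which is the closest work to ours. Ding et al. (2026) study how to compute the projection itself.

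**Lower Bounds for Restricted Learners:** The exponent $2/3$ is known for learners that separate exploration from exploitation (Dani & Hayes, 2006) and for learners that pay to switch actions (Dekel et al., 2014). Our learners have neither restriction. We show that the projection itself charges them for moving. The adversary in Lemma 1 is in the spirit of those used against switching-constrained learners by Chen et al. (2020).

**Gradient Estimators:** Zhang et al. (2022) use differences of consecutive observations, called residual feedback, in zeroth-order optimization. Zimmert & Marinov (2024) obtain $\sqrt T$ bandit regret without importance weights, through multiplicative updates of every coordinate. Our estimator in Section 4.2 is a form of residual feedback with one nonzero coordinate. Following a moving vector by sparse corrections, as in Theorems 4 and 5, is the idea of error feedback (Richtárik et al., 2021).

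## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal K}$ for the Euclidean projection onto $\mathcal K$, $\mathbf e_a$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Inequalities and maxima between vectors are taken entrywise.

### 3.1 Markov Decision Process and Occupancy Measures

The MDP has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal state. The transition function $P$ leads from each layer to the next. There are $S$ non-terminal states, $A$ actions, and $N=SA$ pairs $i=(s,a)$.

The occupancy measure $\rho^{P,\pi}(i)$ is the probability that policy $\pi$ visits $i$. These measures form the polytope
$$\Omega=\Big\{\rho\ge0:\ \sum_a\rho(s_0,a)=1,\quad \sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a)\ \text{ for non-terminal } s'\ne s_0\Big\}.$$
Each layer has mass one. Hence $\|\rho\|_1=H$, and any two occupancy measures have squared distance at most $2H$.

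We use the protocol of Anonymous (n.d., Algorithm 1), with all constraint costs equal to zero. In episode $t$ the learner chooses $\pi_t$, and the adversary then chooses $\ell_t\in[0,1]^N$, knowing $\pi_t$ and the past. The learner draws a trajectory and observes the losses along it. Let $\mathbf 1_t(i)$ indicate a visit to $i$, and let $\rho_t=\rho^{P,\pi_t}$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\langle\rho_t-\rho^\star,\ell_t\rangle,\qquad \rho^\star\in\arg\min_{\rho\in\Omega}\sum_{t=1}^T\langle\rho,\ell_t\rangle .$$
The expectation $\mathbb E_t$ conditions on everything that precedes the trajectory of episode $t$, including $\pi_t$ and $\ell_t$. Quantities known at that moment are called *predictable*.

### 3.2 Single-Projection Algorithms

**Definition 1.** *A single-projection algorithm starts at some $\hat\rho_1\in\Omega_1$, plays $\pi_t(a\mid s)\propto\hat\rho_t(s,a)$, and updates*
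$$\hat\rho_{t+1}=\Pi_{\Omega_{t+1}}(\hat\rho_t-g_t),\qquad g_t(i)=0\ \text{ whenever }\mathbf 1_t(i)=0. \tag{1}$$
*The estimator $g_t$, which absorbs the step size, may depend arbitrarily on $T$, on the history, and on internal randomness. The algorithm is nonnegative if $g_t\ge0$ always.*

At a state of zero mass the policy is uniform. With known transitions, $\Omega_t=\Omega$ and $\hat\rho_t=\rho_t$. With unknown transitions, $\Omega_t$ is the confidence polytope of Section 5. When the constraint costs vanish, `BAG-K` and `BAG-U` are nonnegative single-projection algorithms.

### 3.3 Two Tools

Both lower bounds use an adversary that forces the learner to keep moving. Fix an integer $R\ge1$, let $y_t$ be a number determined by $\pi_t$, and put $W_0=0$. Episode $t$ is *active* if $|W_{t-1}|<R$. Define
$$\sigma_t=\begin{cases}\operatorname{sign}(y_t+W_{t-1}/R)&\text{if $t$ is active},\\0&\text{otherwise},\end{cases}\qquad W_t=W_{t-1}+\sigma_t,\qquad L_t=\Big|y_t+\frac{W_{t-1}}R\Big|, \tag{2}$$
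with $\operatorname{sign}(0)=1$. Being active is predictable. The active episodes are $1,\dots,\tau$, where either $\tau=T$ or $|W_T|=R$.

**Lemma 1.** *In every active episode, $L_{t+1}\ge L_t+\frac1R-|y_{t+1}-y_t|$. Moreover, $\sum_{t\le T}\sigma_ty_t\ge\sum_{t\le\tau}L_t-\frac12|W_T|$.*

*Proof.* See Appendix A.1. □

The second tool is the implicit exploration bound of Neu (2015). For $\Lambda>0$ and predictable $v_t\ge0$, let
$$\hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1_t(i)}{v_t(i)+\Lambda}. \tag{3}$$

**Lemma 2.** *(a) If $q$ is predictable and $0\le q\le v_t$, then $\mathbb E_t\langle q,\ell_t-\hat\ell_t\rangle\le\|v_t-\rho_t\|_1+N\Lambda$.*

*(b) For every random $u\in\Omega$, we have $\mathbb E\sum_{t:\,v_t\ge\rho_t}\langle u,\hat\ell_t-\ell_t\rangle\le H\ln N/\Lambda$.*

*Proof.* See Appendix A.2. □

## 4 Known Transition Function

### 4.1 Nonnegative Estimators and One State

Let $H=1$, so that $\Omega$ is the simplex, and assume $A\ge4$ and $T\ge A^2$. If $g_t=g\,\mathbf e_{a_t}$ with $g\ge0$, then
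$$\rho_{t+1}=\rho_t+\frac\gamma A\mathbf 1-\gamma\,\mathbf e_{a_t},\qquad\gamma=\min\Big\{g,\frac A{A-1}\rho_t(a_t)\Big\}. \tag{4}$$
Indeed, this point lies in the simplex. It differs from $\rho_t-g_t$ by $\frac\gamma A\mathbf 1+(g-\gamma)\mathbf e_{a_t}$, and $g>\gamma$ only if $\rho_{t+1}(a_t)=0$. These are the optimality conditions of the projection.

By Eqn. 4, moving mass between two good actions also gives mass to all the bad ones. To exploit this, apply Eqn. 2 with $y_t=\rho_t(1)-\rho_t(2)$ and $R=\lfloor(AT)^{2/3}\rfloor\ge A^2$. Choose
$$\ell_t(1)=\tfrac{1+\sigma_t}2,\qquad\ell_t(2)=\tfrac{1-\sigma_t}2,\qquad\ell_t(a)=1\ \text{ for }a\ge3 .$$
Call the actions $a\ge3$ *bad*, and let $X_t$ be their total mass. The learner loses $\frac12(1+X_t+\sigma_ty_t)$ in episode $t$, and the best action loses $\frac12(T-|W_T|)$ in total. Lemma 1 gives
$$\mathcal R_T\ge\frac12\sum_{t\le\tau}(X_t+L_t)+\frac14|W_T|. \tag{5}$$

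Put $\kappa=R^{-1/2}$ and $\bar F=A\kappa/12$, so that $\bar F\ge1/R$. Define
$$Y_t=\sum_{a\ge3}\min\{\rho_t(a),\kappa\},\qquad G_t=2X_t+L_t+\frac{16}AY_t,\qquad F_t=\min\{\bar F,G_t\}.$$
An active episode falls into one of three cases.

1. **$a_t\in\{1,2\}$.** The mass $X$ grows by $\gamma(A-2)/A\ge\gamma/2$, the sum $Y$ does not decrease, and $|y_{t+1}-y_t|=\gamma$. By Lemma 1, $G_{t+1}\ge G_t+1/R$.

2. **$a_t$ is bad and $X_t>A\kappa/8$.** Then $X_{t+1}=X_t-2\gamma/A\ge X_t(1-\frac2{A-1})\ge X_t/3$. Hence $G_{t+1}\ge\bar F$.

3. **$a_t$ is bad and $X_t\le A\kappa/8$.** At most $A/4$ bad actions have mass above $\kappa/2$, so at least $A/4$ of them have mass at most $\kappa/2$. Also, $\gamma/A\le X_t/(A-1)\le\kappa/2$. Adding $\frac\gamma A\mathbf 1$ therefore raises $Y$ by at least $\gamma/4$, and subtracting $\gamma\mathbf e_{a_t}$ then lowers it by at most $\kappa$. Since $y$ is unchanged,
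$$G_{t+1}-G_t\ge-\frac{4\gamma}A+\frac1R+\frac{16}A\Big(\frac\gamma4-\kappa\Big)=\frac1R-\frac{16\kappa}A .$$

In all three cases,
$$F_{t+1}\ge\min\{\bar F,F_t+1/R\}-\tfrac{16\kappa}A\,\mathbb I\{a_t\text{ is bad}\}.$$
The minimum is at least $F_t+\frac1R-\frac{F_t}{R\bar F}$, because $F_t\le\bar F$ and $R\bar F\ge1$. Moreover, $F_t\le6(X_t+L_t)$, and a bad action is drawn with probability $X_t$. It follows that
$$\mathbb E_t[F_{t+1}]-F_t\ge\frac1R-\frac{88\,(X_t+L_t)}{A\sqrt R}.$$
Summing over the active episodes and using $0\le F_t\le\bar F$, we obtain
$$\mathbb E\sum_{t\le\tau}(X_t+L_t)\ge\frac{A\,\mathbb E[\tau]}{88\sqrt R}-\frac{A^2}{1056}.$$
Recall that $\tau=T$ or $|W_T|=R$, and that $A^2\le(AT)^{2/3}$. Eqn. 5 now yields
$$\mathbb E[\mathcal R_T]\ge\min\Big\{\frac{AT}{176\sqrt R},\frac R4\Big\}-\frac{A^2}{2112}\ge\frac{(AT)^{2/3}}{192}.$$
The matching upper bound is the standard analysis, recalled in Appendix A.3. We have proved the following theorem.

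**Theorem 1.** *Let $H=1$, $A\ge4$, and $T\ge A^2$. There is an adversary against which every nonnegative single-projection algorithm has $\mathbb E[\mathcal R_T]\ge(AT)^{2/3}/192$. One such algorithm has $\mathbb E[\mathcal R_T]\le4(AT)^{2/3}$ against every adversary.*

### 4.2 Signed Estimators and One State

A signed estimator can make the common shifts in Eqn. 4 nearly telescope. Algorithm 1 withdraws mass from the action just played and returns most of it to the action played next.

> **Algorithm 1** `Residual Projected Gradient (RPG)`
>
> **Require:** $0<\eta\le\frac1{2A}$. Set $\alpha=2A\eta$, $w_0=0$, and $\rho_1=\mathbf 1/A$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Play $a_t\sim\rho_t$ and set $w_t=\min\{\eta\ell_t(a_t),\ \rho_t(a_t)\}$.
> 2. Set $g_t=\big(w_t-(1-\alpha)w_{t-1}\big)\mathbf e_{a_t}$ and $\rho_{t+1}=\Pi_\Omega(\rho_t-g_t)$.

Let $z_t=\rho_t-\frac{w_{t-1}}A\mathbf 1$. We claim that $z_t\ge0$ and
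$$z_{t+1}=z_t+\frac{\alpha w_{t-1}}A\mathbf 1+\big((1-\alpha)w_{t-1}-w_t\big)\mathbf e_{a_t}. \tag{6}$$
Suppose that $z_t\ge0$, which holds for $t=1$. Since $0\le w_{t-1}\le\eta$, every action $a$ satisfies
$$\rho_t(a)\le z_t(a)+\frac{\alpha w_{t-1}}A+(1-\alpha)w_{t-1}\le\rho_t(a)+\eta . \tag{7}$$
As $w_t\le\rho_t(a_t)$, the right side of Eqn. 6 is nonnegative. Adding $\frac{w_t}A\mathbf 1$ to it gives the projection of $\rho_t-g_t$ onto the hyperplane $\langle\mathbf 1,\rho\rangle=1$. That point is nonnegative, so it equals $\rho_{t+1}$. This proves the claim.

Fix an action $a$, and define
$$\phi_t=z_t(a)+\eta,\qquad k_t(a)=(1-\alpha)w_{t-1}-\eta\ell_t(a).$$
In episode $t$, abbreviate $p=\rho_t(a)$, $k=k_t(a)$, $m=2\eta w_{t-1}$, and $U=\phi_t+m$. By Eqn. 6, $\phi_{t+1}=U$ if $a_t\ne a$, and $\phi_{t+1}\ge U+k$ if $a_t=a$. By Eqn. 7, $p\le U+k\le p+2\eta$. For $p>0$ we get
$$\mathbb E_t\Big[\frac U{\phi_{t+1}}\Big]\le1-\frac{pk}{U+k}=1-k+k\,\frac{U+k-p}{U+k}\le1-k+\frac mU .$$
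For the last step, the third term is nonpositive if $k\le0$, and it is at most $2\eta w_{t-1}/U$ if $k>0$. If $p=0$, then $w_{t-1}=0$ and $k\le0$. The expectation then equals one, and the final bound still holds.

Since $\phi_t/U=1-m/U\le e^{-m/U}$, we conclude that
$$\mathbb E_t[\phi_t/\phi_{t+1}]\le e^{-k_t(a)}.$$
Thus $\frac{\phi_1}{\phi_{t+1}}\exp\big(\sum_{j\le t}k_j(a)\big)$ is a supermartingale. As $\phi_{T+1}\le1+\eta\le A\phi_1$, we have $\mathbb E\exp\big(\sum_tk_t(a)\big)\le A$. Summing over $a$ and applying Jensen's inequality gives
$$\mathbb E\max_a\sum_tk_t(a)\le2\ln A .$$

It remains to relate this to the regret. We have
$$\frac1\eta\sum_tk_t(a)\ge\sum_t\Big(\frac{w_t}\eta-\ell_t(a)\Big)-\alpha T-1,$$
$$\langle\rho_t,\ell_t\rangle-\mathbb E_t\Big[\frac{w_t}\eta\Big]\le\sum_a\rho_t(a)\Big(1-\frac{\rho_t(a)}\eta\Big)^+\le\frac{A\eta}4 .$$
Therefore $\mathbb E[\mathcal R_T]\le\frac{2\ln A}\eta+\frac94A\eta T+1$, which gives the following theorem.

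**Theorem 2.** *Let $H=1$, $A\ge2$, $T\ge4A\ln A$, and $\eta=\sqrt{\ln A/(AT)}$. Against every adversary,* `RPG` *has $\mathbb E[\mathcal R_T]\le\frac{17}4\sqrt{AT\ln A}+1$.*

### 4.3 Signed Estimators and General MDPs

We now build an MDP in which the side effects of the projection cannot cancel. Assume $T^{3/5}\ge19$, and set
$$\theta=T^{-1/5},\qquad p=\theta^2\le\tfrac12,\qquad R=\big\lfloor T^{3/5}/19\big\rfloor .$$
The actions are $1$ and $2$. The layers are $\{s_0\}$, $\{\mathsf b,\mathsf n_1\}$, $\{\mathsf f,\mathsf f',\mathsf n_2\}$, and $\{\mathsf m,\mathsf m'\}$. Table 2 gives the transitions and losses, where $\sigma_t$ comes from Eqn. 2 with $y_t=\rho_t(\mathsf m,1)-\rho_t(\mathsf m,2)$.

Table 2: The hard instance.

| State | Action | Next state | Loss |
|---|---|---|---|
| $s_0$ | either | $\mathsf b$ with probability $p$, otherwise $\mathsf n_1$ | $0$ |
| $\mathsf n_1$ | either | $\mathsf n_2$ | $0$ |
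| $\mathsf b$ | $1$ | $\mathsf f$ with probability $\theta$, otherwise $\mathsf n_2$ | $1$ |
| $\mathsf b$ | $2$ | $\mathsf f'$ with probability $\theta$, otherwise $\mathsf n_2$ | $0$ |
| $\mathsf n_2$ | either | $\mathsf m$ | $0$ |
| $\mathsf f$ | $1$ / $2$ | $\mathsf m$ / $\mathsf m'$ | $0$ |
| $\mathsf f'$ | either | $\mathsf m$ or $\mathsf m'$, with probability $\frac12$ each | $0$ |
| $\mathsf m$ | $1$ / $2$ | terminal | $\frac{1+\sigma_t}2$ / $\frac{1-\sigma_t}2$ |
| $\mathsf m'$ | either | terminal | $\frac12$ |

The fork $\mathsf f$ can send flow either into $\mathsf m$ or away from it. The projection can therefore use it to absorb a disturbance of either sign at $\mathsf m$. Doing so moves mass to the costly pair $(\mathsf b,1)$, and the learner must wait for a rare visit to $\mathsf b$ to remove it. Lemma 3 makes this precise. Write $x_t=\rho_t(\mathsf b,1)\in[0,p]$.

**Lemma 3.** *If episode $t$ does not visit $\mathsf b$, then for every estimator $g_t$ either $x_{t+1}=p$ or*
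$$x_{t+1}-x_t\ge\frac\theta8\big(|y_{t+1}-y_t|-11\theta p\big).$$

*Proof.* The trajectory passes through $s_0,\mathsf n_1,\mathsf n_2,\mathsf m$. Let $\bar a$ be the action not played at $\mathsf m$, and put $\Delta=\rho_{t+1}-\rho_t$.

Suppose that $x_{t+1}<p$. Then $\rho_{t+1}(\mathsf b,2)>0$, so there are actions $a',a''$ with $\rho_{t+1}(\mathsf f',a')>0$ and $\rho_{t+1}(\mathsf m',a'')>0$. Set $(\epsilon,j)=(-1,2)$ if $\Delta(\mathsf m,\bar a)>0$, and $(\epsilon,j)=(1,1)$ otherwise. Consider
$$d=\mathbf e_{(\mathsf b,1)}-\mathbf e_{(\mathsf b,2)}+\theta\big(\mathbf e_{(\mathsf f,j)}-\mathbf e_{(\mathsf f',a')}\big)+\frac{\epsilon\theta}2\big(\mathbf e_{(\mathsf m,\bar a)}-\mathbf e_{(\mathsf m',a'')}\big).$$
This direction preserves all the flow equations. It is negative only where $\rho_{t+1}$ is positive, because $\epsilon=-1$ implies $\rho_{t+1}(\mathsf m,\bar a)>0$. Hence $d$ is a feasible direction at $\rho_{t+1}$, and optimality of the projection gives $\langle\Delta+g_t,d\rangle\ge0$. No pair in the support of $d$ was visited, so $\langle g_t,d\rangle=0$.

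Every occupancy measure gives mass at most $\theta p$ to each of $\mathsf f,\mathsf f',\mathsf m'$. The entries of $\Delta$ at those states are therefore at most $\theta p$ in absolute value, and
$$0\le\langle\Delta,d\rangle\le2(x_{t+1}-x_t)-\frac\theta2|\Delta(\mathsf m,\bar a)|+\frac52\theta^2p .$$
The total mass of $\mathsf m$ changes by at most $\theta p$, so $|y_{t+1}-y_t|\le2|\Delta(\mathsf m,\bar a)|+\theta p$. Combining the two inequalities proves the lemma. □

The learner loses $x_t+\frac12+\frac12\sigma_ty_t$ in episode $t$. Compare it with the policy that plays $2$ at $\mathsf b$ and the better fixed action at $\mathsf m$. This policy reaches $\mathsf m$ with probability at least $\frac34$, so it loses at most $\frac T2-\frac38|W_T|$. Lemma 1 gives
$$\mathcal R_T\ge\sum_{t\le\tau}\Big(x_t+\frac12L_t\Big)+\frac18|W_T|. \tag{8}$$

Let $F_t=\min\{p,\ x_t+\frac\theta8L_t\}$. Our parameters satisfy $\frac\theta8(\frac1R-11\theta p)\ge\theta^4=p^2$. By Lemmas 1 and 3, an active episode that avoids $\mathsf b$ has
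$$F_{t+1}\ge\min\{p,F_t+p^2\}\ge(1-p)F_t+p^2 .$$
Every policy avoids $\mathsf b$ with probability $1-p$, and $F_{t+1}\ge0$ always. Hence, in active episodes,
$$\mathbb E_t[F_{t+1}]\ge(1-p)\big((1-p)F_t+p^2\big)\ge F_t-2pF_t+\frac{p^2}2 .$$
Summing and using $0\le F_t\le p$ gives $\mathbb E\sum_{t\le\tau}F_t\ge\frac p4\mathbb E[\tau]-\frac12$. Since $F_t\le x_t+\frac12L_t$, Eqn. 8 yields
$$\mathbb E[\mathcal R_T]\ge\min\Big\{\frac{pT}4,\frac R8\Big\}-\frac12 .$$
As $pT=T^{3/5}$, we have proved the following theorem.

**Theorem 3.** *For every $T$ with $T^{3/5}\ge19$, there are a known MDP with $S=8$, $A=2$, $H=4$ and an adversary against which every single-projection algorithm has*
$$\mathbb E[\mathcal R_T]\ge\frac{T^{3/5}}{152}-1 .$$

## 5 Unknown Transition Function

We now match Theorem 3, and we do so without knowing $P$. Let $\mathcal P_t$ be the confidence set of Jin et al. (2020) in force during episode $t$, with confidence parameter $\delta=T^{-2}$. It changes only when a visit count doubles, and hence at most $J=\mathcal O(N\ln T)$ times. Define
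$$\Omega_t=\{\rho^{P',\pi}:P'\in\mathcal P_t,\ \pi\text{ a policy}\},\qquad u_t(i)=\max_{P'\in\mathcal P_t}\rho^{P',\pi_t}(i).$$
The set $\Omega_t$ is a convex polytope. We use the following form of their guarantees, which holds for adaptively chosen policies.

**Lemma 4** (Jin et al., 2020, Lemmas 2 and 4)**.** *With probability at least $1-4\delta$, $P\in\mathcal P_t$ for all $t$. With probability at least $1-6\delta$, all choices of $P_t^s\in\mathcal P_t$ satisfy*
$$\sum_{t\le T}\sum_{s,a}\big|\rho^{P_t^s,\pi_t}(s,a)-\rho_t(s,a)\big|\le\mathrm{poly}\big(S,A,\ln(T/\delta)\big)\sqrt T .$$

Put $\xi_t=\|\hat\rho_t-\rho_t\|_1+\|u_t-\rho_t\|_1\le2N$. Both $\hat\rho_t$ and $u_t$ have the form covered by Lemma 4, so
$$\mathbb E\sum_t\xi_t\le\mathrm{poly}(S,A,\ln T)\sqrt T .$$
Known transitions are the special case $\mathcal P_t=\{P\}$, in which $\xi_t=0$ and $J=0$.

Algorithm 2 computes its estimator from an auxiliary sequence $q_t$, which we call the *guide*. Let $\psi(q)=-\sum_i\ln(q(i)+\Lambda)$, and let $B_\psi$ be its Bregman divergence.

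> **Algorithm 2** `Guided Projected Gradient (GPG)`
>
> **Require:** $T\ge8H$. Set $\eta=T^{-3/5}$, $\Lambda=T^{-2/5}$, and $\hat\rho_1=q_1=\arg\min_{\Omega_1}\psi$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Play the policy of $\hat\rho_t$, and update the confidence set to obtain $\Omega_{t+1}$.
> 2. Form $\hat\ell_t$ by Eqn. 3 with $v_t=\max\{q_t,u_t\}$.
> 3. Set $q_{t+1}=\arg\min_{q\in\Omega_{t+1}}\ \eta\langle q,\hat\ell_t\rangle+B_\psi(q,q_t)$.
> 4. Set $g_t(i)=\mathbf 1_t(i)\big(\hat\rho_t(i)-q_{t+1}(i)\big)$ and $\hat\rho_{t+1}=\Pi_{\Omega_{t+1}}(\hat\rho_t-g_t)$.

**Lemma 5.** *Let $\beta=\sqrt{8H}\,\eta\le1$. For any nonempty compact convex sets $\Omega_t\subseteq[0,1]^N$, the guide has the following properties.*

*(a) If $u\in\Omega_t$ for all $t$, then $\sum_t\langle q_t-u,\hat\ell_t\rangle\le\frac N\eta\ln(1+\frac1\Lambda)+\frac{\eta HT}2$.*

*(b) If $\Omega_{t+1}=\Omega_t$, then $q_{t+1}(i)-q_t(i)=r_i\,(q_t(i)+\Lambda)$ for a vector $r$ with $\|r\|\le\beta$.*

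*Proof.* See Appendix A.4. □

Let $\varepsilon_t=\hat\rho_t-q_t$ be the tracking error. We decompose the regret as
$$\mathcal R_T=\sum_t\langle\rho_t-q_t,\ell_t\rangle+\sum_t\langle q_t,\ell_t-\hat\ell_t\rangle+\sum_t\langle q_t-\rho^\star,\hat\ell_t\rangle+\sum_t\langle\rho^\star,\hat\ell_t-\ell_t\rangle .$$
Both $\|\rho_t-q_t\|_1$ and $\|v_t-\rho_t\|_1$ are at most $\|\varepsilon_t\|_1+\xi_t$. This bounds the first sum and, by Lemma 2(a), the second. Lemma 5(a) and Lemma 2(b) bound the other two.

The confidence sets fail with probability at most $4/T^2$. In that event the third sum is at most $HT$, and the episodes omitted from Lemma 2(b) contribute at most $HT/\Lambda\le HT^2$. Altogether,
$$\mathbb E[\mathcal R_T]\le2\,\mathbb E\sum_t\big(\|\varepsilon_t\|_1+\xi_t\big)+N\Lambda T+\frac N\eta\ln\Big(1+\frac1\Lambda\Big)+\frac{\eta HT}2+\frac{H\ln N}\Lambda+8H. \tag{9}$$

It remains to bound the tracking error. Define
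$$Z_t=\|\varepsilon_t\|^2+\Lambda^2,\qquad Q_t=\sum_i\hat\rho_t(i)\varepsilon_t(i)^2,\qquad V_t=\sum_i\mathbf 1_t(i)\varepsilon_t(i)^2 .$$
The vector $\hat\rho_t-g_t$ agrees with $q_{t+1}$ on the visited pairs, and the projection does not increase its distance from $q_{t+1}$. Writing $\Delta=q_{t+1}-q_t$, we have
$$Z_{t+1}\le Z_t-V_t+2\sum_i|\varepsilon_t(i)\Delta(i)|+\|\Delta\|^2 .$$

Suppose first that $\Omega_{t+1}=\Omega_t$. Lemma 5(b) gives $\|\Delta\|^2\le4\beta^2$ and $|\Delta(i)|\le|r_i|\,(\hat\rho_t(i)+|\varepsilon_t(i)|+\Lambda)$. Consequently,
$$2\sum_i|\varepsilon_t(i)\Delta(i)|\le\Big(\frac{Q_t}2+2\beta^2\Big)+2\beta\|\varepsilon_t\|^2+2\beta\Lambda\|\varepsilon_t\|\le\frac{Q_t}2+2\beta^2+3\beta Z_t .$$
Let $C=1+\ln(1+2H/\Lambda^2)$. Using $\ln x\le x-1$, we obtain
$$\ln\frac{Z_{t+1}}{Z_t}\le\frac{Q_t/2-V_t}{Z_t}+\frac{6\beta^2}{\Lambda^2}+3\beta+C\,\mathbb I\{\Omega_{t+1}\ne\Omega_t\}. \tag{10}$$
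Eqn. 10 also holds when the set changes, because its left side is always at most $C-1$ and $V_t\le Z_t$.

Next, $\mathbb E_t[V_t]=\sum_i\rho_t(i)\varepsilon_t(i)^2\ge Q_t-\xi_tZ_t$. To bound $Q_t$ from below, note that $\hat\rho_t(i)\ge\varepsilon_t(i)^+$ and that the entries of $\varepsilon_t$ sum to zero. The power mean inequality gives
$$Q_t\ge\sum_i\big(\varepsilon_t(i)^+\big)^3\ge\frac{\|\varepsilon_t\|_1^3}{8N^2},\qquad\text{and so}\qquad\frac{Q_t}{Z_t}\ge\frac{\|\varepsilon_t\|_1^3}{8N^2(\|\varepsilon_t\|_1^2+\Lambda^2)}\ge\frac{\|\varepsilon_t\|_1-\Lambda}{8N^2}.$$
We take expectations in Eqn. 10, sum over $t$, and use $Z_{T+1}\ge\Lambda^2=Z_1$. This yields
$$\mathbb E\sum_t\|\varepsilon_t\|_1\le\Lambda T+16N^2\Big(\frac{6\beta^2T}{\Lambda^2}+3\beta T+\mathbb E\sum_t\xi_t+CJ\Big). \tag{11}$$
The parameters satisfy $1/\eta=\Lambda T=\eta^2T/\Lambda^2=T^{3/5}$. Substituting Eqn. 11 into Eqn. 9 proves the following theorem.

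**Theorem 4.** *Let $T\ge8H$. On every MDP and against every adversary,* `GPG` *has*
$$\mathbb E[\mathcal R_T]\le\mathcal O\big(S^2A^2H\,T^{3/5}\ln T\big)+\mathrm{poly}(S,A,\ln T)\sqrt T .$$
*The second term is absent when the transitions are known.*

## 6 Optimality of the bounds

**Minimax Optimality:** Theorems 3 and 4 determine the minimax regret of single-projection algorithms with known transitions, up to a factor $\ln T$ and a polynomial in the size of the MDP. Theorem 1 is tight up to an absolute constant, and Theorem 2 up to $\sqrt{\ln A}$. Neither of our lower bounds restricts what the learner knows, so both persist when $g_t$ may depend on all of $\ell_t$.

**Rare States:** The MDP of Theorem 3 depends on $T$, through states that no policy reaches with probability above $T^{-3/5}$. Appendix A.5 shows that hard-to-reach states are the only obstruction to $\sqrt T$ regret.

**Theorem 5.** *Suppose that the transitions are known and that some $\bar\rho\in\Omega$ has all entries at least $\mu>0$. Then a single-projection algorithm has $\mathbb E[\mathcal R_T]=\mathcal O\big(NH\sqrt{T/\mu}\,\ln(2NT)\big)$.*

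With deterministic transitions and no unreachable states, we may take $\mu=1/N$ by averaging one path through each pair.

**Consequences for `BAG-K` and `BAG-U`:** For $H=1$ both algorithms project onto the simplex, so Theorem 1 applies to them. Hence the regret bounds in Theorems 3 and 5 of Anonymous (n.d.) fail against an adaptive adversary and the best policy in hindsight. In that manuscript, the step from Eqn. 40 to Eqn. 41 bounds $-T_2$ from above by using an upper bound on $T_2$. The same step recurs in its Eqn. 82. Our Theorem 3 shows that no other trajectory-supported estimator recovers the bound claimed for `BAG-K`. Our results do not affect its full-feedback algorithms.

**Scope:** The lower bounds use an adaptive adversary, and we do not determine the rates for an oblivious one. Theorem 3 concerns projection onto $\Omega$, and we have not proved it for the confidence polytopes. The estimators behind Theorems 4 and 5 solve an additional convex program, so only Theorem 2 gives an improved rate at the original computational cost. We make no claim about constraint violation.

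## 7 Conclusion

Under bandit feedback, one Euclidean projection per episode has optimal regret exponent $3/5$. The exponent rises to $2/3$ for nonnegative estimators, and it falls to $1/2$ for signed estimators when no state is hard to reach. Both lower bounds come from mass that the projection moves to pairs the learner did not visit. It remains open to find the optimal dependence on $S$, $A$, and $H$, and a closed-form estimator that attains $T^{3/5}$.

## Broader Impact Statement

This work is theoretical. It shows that a projection step can repeatedly return probability to actions already known to be harmful, which matters when such updates are used in safety-critical learning.

## References

Anonymous. Optimal regret and hard violation for constrained Markov decision processes with adversarial losses and constraints. Manuscript under review, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

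L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. *NeurIPS*, 2020.

V. Dani and T. Hayes. Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. *SODA*, 2006.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

C. Ding, F. Feng, and X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

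G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

Y. Zhang, Y. Zhou, K. Ji, and M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, 2022.

J. Zhu, K. Yu, D. Lee, X. Liu, and H. Wei. An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*, 2025.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

J. Zimmert and T. Marinov. PROductive bandits: Importance weighting no more. *NeurIPS*, 2024.

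M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

### A.1 Proof of Lemma 1 in Section 3.3

In an active episode, $\sigma_t(y_t+W_{t-1}/R)=L_t$. Hence $|y_t+W_t/R|=L_t+1/R$, and the first claim follows from the triangle inequality. For the second, $W_T=W_\tau$ and $|W_\tau|\le R$ give
$$\sum_{t\le\tau}(L_t-\sigma_ty_t)=\frac1R\sum_{t\le\tau}\sigma_tW_{t-1}=\frac{W_\tau^2-\tau}{2R}\le\frac{|W_T|}2 .$$

### A.2 Proof of Lemma 2 in Section 3.3

Part (a) follows from $q\le v_t$ and the identity
$$\mathbb E_t\langle q,\ell_t-\hat\ell_t\rangle=\sum_i\frac{q(i)\ell_t(i)}{v_t(i)+\Lambda}\big(v_t(i)+\Lambda-\rho_t(i)\big).$$

For (b), fix $i$ and an episode with $v_t\ge\rho_t$. If $v_t(i)>0$, the inequality $e^x-1\le x/(1-x)$ on $[0,1)$ gives
$$\mathbb E_t\,e^{\Lambda\hat\ell_t(i)}\le1+\rho_t(i)\frac{\Lambda\ell_t(i)}{v_t(i)}\le e^{\Lambda\ell_t(i)} .$$
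If $v_t(i)=0$, then $i$ is not visited and the same conclusion holds.

Thus $M_i=\sum_{t:\,v_t\ge\rho_t}(\hat\ell_t(i)-\ell_t(i))$ satisfies $\mathbb E\,e^{\Lambda M_i}\le1$. Jensen's inequality gives $\mathbb E\max_iM_i\le\ln N/\Lambda$. Finally, $\sum_iu(i)M_i\le H\max_iM_i$.

### A.3 The upper bound of Theorem 1 in Section 4.1

On any known MDP, take $g_t=\eta\hat\ell_t$ with $v_t=\rho_t$. Non-expansiveness of the projection gives
$$\sum_t\langle\rho_t-\rho^\star,\hat\ell_t\rangle\le\frac H\eta+\frac\eta2\sum_t\|\hat\ell_t\|^2 .$$
Also, $\mathbb E_t\|\hat\ell_t\|^2\le\sum_i\rho_t(i)/(\rho_t(i)+\Lambda)^2\le N/(4\Lambda)$. By Lemma 2,
$$\mathbb E[\mathcal R_T]\le\frac H\eta+\frac{\eta NT}{8\Lambda}+N\Lambda T+\frac{H\ln N}\Lambda .$$
Choose $\Lambda=(NT)^{-1/3}$ and $\eta=\Lambda^2$. For $H=1$ and $T\ge A^2$ we have $\ln A\le(AT)^{1/3}$, so the bound is at most $4(AT)^{2/3}$.

### A.4 Proof of Lemma 5 in Section 5

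Fix $t$. Define $r_i>-1$ as in part (b), and let
$$h(r)=r-\ln(1+r),\qquad\lambda_i=\eta\,(q_t(i)+\Lambda)\,\hat\ell_t(i).$$
Then $B_\psi(q_{t+1},q_t)=\sum_ih(r_i)$ and $\eta\langle q_{t+1}-q_t,\hat\ell_t\rangle=\langle\lambda,r\rangle$. Since $v_t\ge q_t$ and only $H$ pairs are visited, we have $\lambda\ge0$ and $\|\lambda\|^2\le H\eta^2$. We also use $h(r)\ge r^2/2$ for $r\le0$, and $h(r)\ge r^2/4$ for $r\le1$.

For (a), first-order optimality of $q_{t+1}$ gives
$$\eta\langle q_t-u,\hat\ell_t\rangle\le B_\psi(u,q_t)-B_\psi(u,q_{t+1})+\sum_i\big(-\lambda_ir_i-h(r_i)\big).$$
Each term of the last sum is at most $\lambda_i^2/2$. Optimality of $q_1$ gives $B_\psi(u,q_1)\le\psi(u)-\psi(q_1)\le N\ln(1+1/\Lambda)$. Summing over $t$ proves (a).

For (b), the point $q_t$ is feasible in the program that defines $q_{t+1}$. Hence $B=\sum_ih(r_i)$ satisfies
$$B\le-\langle\lambda,r\rangle\le\|\lambda\|\Big(\sum_{i:\,r_i<0}r_i^2\Big)^{1/2}\le\eta\sqrt{2HB}.$$
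So $B\le2H\eta^2\le\frac14<h(1)$. It follows that every $r_i\le1$, and that $\|r\|^2\le4B\le\beta^2$.

### A.5 Proof of Theorem 5 in Section 6

Set
$$K=\ln(3NT^2),\qquad\eta=\sqrt{\mu/T},\qquad\beta=\sqrt{8H}\,\eta,\qquad\Lambda=8\sqrt N\beta K,\qquad\gamma=\Lambda/\mu .$$
Since $H\le N$, the quantity $\gamma HT$ is within the claimed bound. If $\gamma>1$, then $\mathcal R_T\le HT$ suffices. Assume therefore that $\gamma\le1$, which implies $\beta\le1$ and $\mu\ge1/T$.

Run the guide on the fixed set $(1-\gamma)\Omega+\gamma\bar\rho$, so that $q_t\ge\Lambda\mathbf 1$. Start from $\rho_1=z_1=q_1$, and replace step 4 of Algorithm 2 by
$$g_t(i)=\mathbf 1_t(i)\big(z_t(i)-q_{t+1}(i)\big),\qquad z_{t+1}=z_t-g_t,\qquad\rho_{t+1}=\Pi_\Omega(\rho_t-g_t).$$
Thus $z_t(i)$ is the value that the guide took just after the last visit to $i$, or $q_1(i)$ if there has been no visit.

For each pair $i$ and starting episode $k$, the product $\prod_{j=k}^te^{\rho_j(i)}(1-\mathbf 1_j(i))$ is a nonnegative supermartingale. By Ville's inequality and a union bound, the following event has probability at least $1-1/T$: for every $i$, we have $\sum_j\rho_j(i)\le K$ over every run of consecutive episodes that do not visit $i$.

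On this event we prove two statements by induction:

- $\rho_t$ is the projection of $z_t$ onto the affine hull of $\Omega$.
- $\|\rho_t-q_t\|\le\Lambda/2$.

Both hold for $t=1$. Suppose that they hold up to $t$. For $j\le t$ we have $\rho_j\ge q_j/2$, and so $q_j+\Lambda\mathbf 1\le4\rho_j$. Lemma 5(b) gives $|q_{j+1}(i)-q_j(i)|\le4\beta\rho_j(i)$. Summing over the episodes since the last visit to $i$, we obtain
$$\|z_{t+1}-q_{t+1}\|\le4\sqrt N\beta K=\Lambda/2 .$$
The vectors $\rho_t-g_t$ and $z_{t+1}$ differ by $\rho_t-z_t$, which is normal to the affine hull. They therefore have the same projection onto it. This projection is within $\Lambda/2$ of $q_{t+1}$, so it is positive, lies in $\Omega$, and equals $\rho_{t+1}$. The induction is complete.

It follows that $\mathbb E\sum_t\|\varepsilon_t\|_1\le\sqrt N\Lambda T+2H$. The derivation of Eqn. 9 did not use the form of $g_t$. We apply it with $\xi_t=0$ and the comparator $(1-\gamma)\rho^\star+\gamma\bar\rho$, whose loss exceeds that of $\rho^\star$ by at most $\gamma HT$. This gives
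$$\mathbb E[\mathcal R_T]\le\gamma HT+3N\Lambda T+\frac N\eta\ln\Big(1+\frac1\Lambda\Big)+\frac{\eta HT}2+\frac{H\ln N}\Lambda+12H .$$
Since $N\mu\le H$, we have $N\Lambda\le\gamma H$. Every term is therefore $\mathcal O\big(NH\sqrt{T/\mu}\,\ln(2NT)\big)$. □
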